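\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\parbold}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\prob}[1]{\mathrm{Prob}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\sI}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\title{Coverage of Inductive Graph Neural Networks by Counting Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction (CP) stays valid on a growing node-exchangeable graph if the calibration scores are recomputed at each prediction. The main theorem of \citet{zb24} makes two claims about this procedure, for any schedule of prediction times: each node is covered with probability at least $1-\alpha$, and the empirical coverage obeys a hypergeometric formula. We prove the first claim in full, and the second for a common prediction time, in one paragraph. For several prediction times the second claim is false, already for a one-layer linear network on three nodes. A short induction gives a sharp replacement: over all schedules, the claimed law is the worst case in convex order.
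\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) output class probabilities that need not reflect how often they are right. Conformal prediction (CP) replaces these outputs by sets that contain the true label with a chosen probability $1-\alpha$. It does so by comparing the score of a test node with the scores of held-out calibration nodes, and it needs these scores to be exchangeable.

On a fixed graph, exchangeability follows from a random split and a permutation-equivariant model \citep{zab23,huang23}. In the \emph{inductive} setting the graph grows, and message passing changes the scores of nodes that are already present. \citet{zb24} therefore propose NodeEx CP, which recalibrates on the current graph. Their main result (their Theorem~3) lets each node have its own prediction time. It asserts both the $1-\alpha$ guarantee and an exact law for the fraction of covered nodes. Their argument imports the transductive theorem of \citet{huang23}, extends it to subsets of a snapshot, and then moves every prediction to the last snapshot.

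We replace these three steps by one observation from the classical theory of exceedances \citep{gumbel50}. If the threshold is the $\ell$-th largest calibration score and $K$ test nodes are covered, then the threshold stands in place $\ell+K$ of the sorted list of all scores. From this we show that (i) the coverage guarantee holds for every schedule, (ii) the exact law holds when the nodes share a prediction time, and (iii) for every other schedule the coverage is at least as concentrated as under that law, in the sense of convex order. The proof uses no earlier result on CP.

We do not prove the exact law for all schedules, because it is false (Proposition~\ref{prop:counter}). Statement (iii) takes its place and is, to our knowledge, new. We also treat the companion claim for edge-exchangeable graphs, which needs a correction of its own.

\section{Background: Conformal Thresholds and the Transductive Law}
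\label{sec:background}

A conformity score $s(v,y\mid\gG)$ is large when label $y$ fits node $v$ of graph $\gG$. Given $n$ calibration nodes, put
\[
\ell=\lceil (n+1)(1-\alpha)\rceil,\qquad p=\frac{\ell}{n+1}\in\Big[1-\alpha,\;1-\alpha+\frac1{n+1}\Big).
\]
The \emph{threshold} is the $\ell$-th largest true-label score among the calibration nodes. We assume $\ell\le n$, since otherwise CP returns all labels.

\parbold{The transductive law}
Let $\Phi_{\mathrm{HG}}(\,\cdot\,;N,n,d)$ be the c.d.f.\ of the number of marked items in $d$ draws without replacement from $N$ items, $n$ of which are marked. We write $H_m$ for a variable on $\{0,\dots,m\}$ with
\begin{equation}
\label{eq:law}
\prob{H_m\le b}=1-\Phi_{\mathrm{HG}}(\ell-1;\,n+m,\,n,\,\ell+b),\qquad b=0,\dots,m.
\end{equation}
This is the law of the number of covered nodes among $m$ test nodes of a fixed graph \citep{huang23,marques23}. Our proof derives this fact along the way.

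\parbold{Rounding}
Our $\ell$ is the index $i_\alpha$ of \citet{zb24}. Their quantile formula, read literally, rounds $\ell$ down instead of up. Our proof gives coverage exactly $\ell/(n+1)$ for any $\ell\in\{1,\dots,n\}$, so rounding up is necessary. Their Theorem~3 also prints the c.d.f.\ of the coverage at $\beta$ with $\ell$ as first argument and $b=\lceil m\beta\rceil$. The right values are $\ell-1$ and $b=\lfloor m\beta\rfloor$, as $n=m=1$, $\alpha=1/2$ shows. The counterexample below is unrelated to these slips.

\section{Inductive GNNs and Evaluation Masks}
\label{sec:setup}

We start from an arbitrary training graph $\gG_0$, and regard the trained model as part of it. At time $t=1,\dots,T$, node $v_t$ arrives with its features, its label $y_t$ and its edges to earlier nodes. Thus the current graph $\gG_t$ is an induced subgraph of $\gG_T$. The sequence is \emph{node-exchangeable} if relabeling $v_1,\dots,v_T$ leaves the law of $\gG_T$ unchanged.

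As in \citet{zb24}, the score is permutation-equivariant: relabeling the nodes of $\gG_t$ relabels their scores in the same way. Also as there, the true-label scores at each time are almost surely distinct. Any tie-breaking noise counts as a node attribute.

\parbold{NodeEx CP}
The calibration nodes are $v_1,\dots,v_n$. With $q_t$ the threshold computed on $\gG_t$, define for $n<i\le t$
\[
\gC^{(t)}(v_i)=\{y: s(v_i,y\mid\gG_t)\ge q_t\},\qquad
\mC[i,t]=\one\big[y_i\in\gC^{(t)}(v_i)\big].
\]

\parbold{Masks}
An \emph{evaluation mask} is a set $\sI=\{(i_1,t_1),\dots,(i_m,t_m)\}$ with distinct $i_j$ and $n<i_j\le t_j\le T$. It says that $v_{i_j}$ is predicted at time $t_j$. The number of covered nodes and the empirical coverage are
\[
K=\sum_{j=1}^m\mC[i_j,t_j],\qquad \Cov(\sI)=K/m .
\]
\citet{zb24} require the mask to be chosen without knowledge of the prediction sets. We take this to mean that it is fixed, or independent of the data. In the latter case we condition on it.

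\section{Coverage on Exchangeable Graph Sequences}

\subsection{Node-exchangeable Sequences}

\begin{theorem}
\label{thm:main}
On a node-exchangeable sequence, NodeEx CP satisfies the following for every mask $\sI$ of size $m$.
\begin{enumerate}
\item[(i)] For each $(i,t)\in\sI$ we have $\prob{y_i\in\gC^{(t)}(v_i)}=p\ge1-\alpha$.
\item[(ii)] If $t_1=\dots=t_m$, then $K$ has the law of $H_m$. That is, for $\beta\in[0,1]$,
\[
\prob{\Cov(\sI)\le\beta}=1-\Phi_{\mathrm{HG}}\big(\ell-1;\,n+m,\,n,\,\ell+\lfloor m\beta\rfloor\big).
\]
\item[(iii)] For arbitrary $t_1,\dots,t_m$ we have $\E\,\varphi(K)\le\E\,\varphi(H_m)$ for every convex $\varphi:\mathbb R\to\mathbb R$.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The idea is that sorting the nodes by their scores at one time puts them in a uniformly random order. The threshold stands in place $\ell+K$, so $K\le b$ exactly when the first $\ell+b$ places hold at least $\ell$ calibration nodes. This is (ii). Part (i) concerns one node at one time, so it is the case $m=1$, and no two snapshots have to be compared.

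For (iii), fix the place of the node that is predicted last. It is covered exactly when enough of the other test nodes would be covered at that same time. Predicting all nodes together therefore aligns their errors as much as possible. By (ii), the bound in (iii) is attained for all $\varphi$ at once. It cannot be turned into an equality for all masks.

\begin{proposition}
\label{prop:counter}
Let $1/(n+1)\le\alpha\le1/2$ and let $m$ be even. There are a node-exchangeable sequence and a one-layer linear GNN such that predicting $m$ nodes upon arrival gives
\[
\Var\big(\Cov(\sI)\big)=\Var(H_m/m)-\frac{1-p}{2(n+2)} .
\]
Another score on the same sequence and mask gives $K$ the law of $H_m$. Hence the law of the coverage is not determined by $n$, $\alpha$ and the mask.
\end{proposition}

The smallest case has $n=1$, $m=2$ and $\alpha=1/2$. There $K$ takes the values $0,1,2$ with probabilities $\frac16,\frac23,\frac16$, while $H_2$ is uniform. The gap in variance does not shrink as $m$ grows. The step that fails in the original argument is its Part~2, which replaces each $\mC[i_j,t_j]$ by $\mC[i_j,T]$. These entries have equal means, but their joint laws can differ.

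In practice the exact law serves to choose the size of the calibration set. Part (iii) still allows this for every schedule.

\begin{corollary}
\label{cor:tails}
For every mask of size $m$ and every $\varepsilon>0$,
\[
\Var\big(\Cov(\sI)\big)\le p(1-p)\frac{n+m+1}{m(n+2)},\qquad
\prob{|\Cov(\sI)-p|\ge\varepsilon}\le2\exp\left(-\frac{2\varepsilon^2}{\frac1m+\frac1{n+2}}\right).
\]
\end{corollary}

\subsection{Edge-exchangeable Sequences}

This subsection is independent of Theorem~\ref{thm:main}. Let $\gG_t$ consist of exchangeable edges $e_1,\dots,e_t$, each carrying the attributes of its two endpoints. The scores do not depend on the order of the edges. The calibration nodes are the endpoints of $e_1,\dots,e_n$, and the remaining nodes form the test set $U$. Theorem~4 of \citet{zb24} claims coverage $1-\alpha$ on test nodes when the calibration scores have weights $w(v)=1/\deg(v)$.

\parbold{Weights alone do not suffice}
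Take a long cycle with $n$ edges and one disjoint edge, in uniformly random order, so that $t=n+1$. Let the true-label score be the degree plus noise in $(0,1)$. Test nodes exist only when the disjoint edge comes last. Both of them then score below every calibration node. So a threshold equal to a calibration score never covers a test node, whatever the weights.

The remedy is to calibrate on the set $P$ of nodes that lie on \emph{exactly one} calibration edge. Write $S(u)=s(u,y_u\mid\gG_t)$, and let $w$ of a set be its total weight.

\begin{proposition}
\label{prop:edge}
For $v\in U$ let $\gC(v)=\big\{y:\ 2+w\{u\in P:S(u)\le s(v,y\mid\gG_t)\}>\alpha\,w(P)\big\}$. Then
\[
\E\,\big|\{v\in U:y_v\in\gC(v)\}\big|\ge(1-\alpha)\,\E|U| .
\]
\end{proposition}

\parbold{Limitations}
The guarantees are marginal, and they do not cover masks that select nodes by their scores. Convex order controls variances and exponential moments, but it does not compare the two c.d.f.s at each point. Proposition~\ref{prop:edge} concerns expected counts, and its procedure differs from the original one.

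\section{Conclusion}

The validity of NodeEx CP at any prediction time, and its exact coverage law at a common time, follow from the place of the threshold in one sorted list. When prediction times differ, the law depends on the model. The coverage keeps its mean, and it is most variable when all nodes are predicted together.

\appendix

\section{Proofs}
\label{app:proofs}

Let $J=\{v_1,\dots,v_n,v_{i_1},\dots,v_{i_m}\}$ be the calibration and evaluated nodes. The proof of Theorem~\ref{thm:main} uses node-exchangeability only through the following consequence:
\begin{equation}
\label{eq:sym}
\text{relabeling the nodes of $J$ leaves the law of $\gG_T$ unchanged.}
\end{equation}

\begin{proof}[Proof for Theorem~\ref{thm:main}(i) and (ii)]
Let all prediction times equal $t$, and sort $J$ by decreasing true-label score in $\gG_t$. All of $J$ is present in $\gG_t$, so by \eqref{eq:sym} and equivariance every order is equally likely. The threshold is preceded by $\ell-1$ calibration nodes and by the $K$ covered test nodes, so it stands in place $\ell+K$. Hence $K\le b$ if and only if the first $\ell+b$ places hold at least $\ell$ calibration nodes. These places hold a uniformly random subset of $J$ of size $\ell+b$, which gives \eqref{eq:law} and proves (ii). For (i), apply this to the mask $\{(i,t)\}$ with $b=0$: node $v_i$ is covered if and only if it takes one of the first $\ell$ of $n+1$ places.
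\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}(iii)]
We use induction on $m$, over all laws that satisfy \eqref{eq:sym} and have no ties. The case $m=1$ follows from (ii). For $m\ge2$, let $t=t_m$ be the latest prediction time and put
\[
A=\sum_{j<m}\mC[i_j,t_j],\qquad B=\sum_{j<m}\mC[i_j,t],\qquad X=\mC[i_m,t].
\]
Then $K=A+X$, and $B+X$ has the law of $H_m$ by (ii). So it suffices to show $\E\varphi(A+X)\le\E\varphi(B+X)$ conditionally on the place $r$ of $v_{i_m}$ when $J$ is sorted at time $t$. All expectations below are conditional on this place.

Relabeling $J'=J\setminus\{v_{i_m}\}$ does not change $r$, so the conditional law satisfies \eqref{eq:sym} for $J'$. Under it, $B$ has the law of $H_{m-1}$ by (ii). The induction hypothesis thus gives $\E\psi(A)\le\E\psi(B)$ for every convex $\psi$.

At time $t$ the threshold stands in place $\ell+B$ within $J'$, and exactly $r-1$ nodes of $J'$ precede $v_{i_m}$. Therefore $X=\one[B\ge r-\ell]$. Define
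\[
c=\varphi(r-\ell+1)-\varphi(r-\ell),\qquad \psi(x)=\max\{\varphi(x),\ \varphi(x+1)-c\}.
\]
The function $\psi$ is convex. The increments of $\varphi$ are nondecreasing, so the second term attains the maximum when $x\ge r-\ell$, and the first attains it otherwise. Thus $\psi(B)=\varphi(B+X)-cX$. Since $X\in\{0,1\}$, we also have $\psi(A)\ge\varphi(A+X)-cX$. Hence
\[
\E\varphi(A+X)\le\E\psi(A)+c\,\E X\le\E\psi(B)+c\,\E X=\E\varphi(B+X).\qedhere
\]
\end{proof}

The same proof covers a data-dependent mask whenever \eqref{eq:sym} holds conditionally on it, in the spirit of the invariant selectors of \citet{lunde23}.

\begin{proof}[Proof for Proposition~\ref{prop:counter}]
Write $m=2h$ and $k=n+1-\ell=\lfloor\alpha(n+1)\rfloor$. The threshold is the $k$-th smallest calibration score, and $2\le 2k\le n+1$. Let $\gG_t$ be the complete graph on $v_1,\dots,v_t$, with equal labels and i.i.d.\ uniform features $x_i\in[0,1]$. With the fixed weight $\gamma=1/(n+h-\frac12)$, take for $t\ge2$ the mean-aggregation layer
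\[
s(v_i,y_i\mid\gG_t)=\gamma x_i+\frac1{t-1}\sum_{j\le t,\,j\ne i}x_j
=\Big(\gamma-\frac1{t-1}\Big)x_i+\frac1{t-1}\sum_{j\le t}x_j .
\]
It orders the nodes like $-x_i$ for $t\le n+h$, and like $x_i$ afterwards. Predict $v_{n+1},\dots,v_{n+2h}$ upon arrival. Call the first $h$ of them early and the others late.

Two nodes of the same kind are judged by the same order. Both are missed exactly when they lie in the last $k+1$ places among themselves and the calibration nodes. This has probability $k(k+1)/((n+1)(n+2))$, as it does for a common prediction time.

An early node is missed when its feature exceeds the $k$-th largest calibration feature. A late node is missed when its feature is below the $k$-th smallest. Since $2k\le n+1$, the two events together force the early feature to exceed the late one. So both occur exactly when the early feature is among the $k$ largest of the $n+2$ features and the late feature is among the $k$ smallest. These two sets of places are disjoint, so the probability is $k^2/((n+1)(n+2))$.

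Each node is missed with probability $1-p=k/(n+1)$, and there are $2h^2$ ordered pairs of different kinds. Hence $\Var(K)=\Var(H_m)-2h^2(1-p)/(n+2)$, and we divide by $m^2=4h^2$. Finally, the score $x_i$ does not depend on $t$, so with that score $K$ has the law of $H_m$ by Theorem~\ref{thm:main}(ii).
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:tails}]
Theorem~\ref{thm:main}(ii), applied to i.i.d.\ uniform scores, shows that $H_m$ is $\mathrm{Binomial}(m,Z)$ given $Z\sim\mathrm{Beta}(\ell,n+1-\ell)$. Hence
\[
\Var(H_m/m)=\frac{\E[Z(1-Z)]}{m}+\Var(Z)=p(1-p)\frac{n+m+1}{m(n+2)} .
\]
We use two published bounds, valid for all real $\lambda$. A variable $W\in[0,1]$ satisfies $\E e^{\lambda(W-\E W)}\le e^{\lambda^2/8}$ \citep{hoeffding63}. A variable $W\sim\mathrm{Beta}(a,b)$ satisfies $\E e^{\lambda(W-\E W)}\le e^{\lambda^2/(8(a+b+1))}$ \citep{marchal17}. Apply the first to the $m$ trials given $Z$, and the second to $Z$. This gives $\E e^{\lambda(H_m/m-p)}\le e^{\lambda^2\nu/8}$ with $\nu=\frac1m+\frac1{n+2}$.

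By Theorem~\ref{thm:main}(i), $\Cov(\sI)$ has mean $p$. By (iii), the variance and exponential bounds pass from $H_m/m$ to $\Cov(\sI)$. Markov's inequality with $\lambda=\pm4\varepsilon/\nu$ finishes the proof.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:edge}]
Fix $j>n$. Let $Q$ be the set of nodes on exactly one of $e_1,\dots,e_n,e_j$, and put
\[
L=\big\{v\in Q:\ w\{u\in Q:S(u)\le S(v)\}\le\alpha\,w(Q)\big\}.
\]
Considering a highest-scoring member of $L$, if there is one, shows that $w(L)\le\alpha\,w(Q)$. Permuting the $n+1$ edges changes neither $Q$ nor $L$, and each node of $Q$ lies on exactly one of these edges. By exchangeability,
\[
\E\,w(L\cap e_j)=\frac{\E\,w(L)}{n+1}\le\alpha\,\frac{\E\,w(Q)}{n+1}=\alpha\,\E\,w(Q\cap e_j)=\alpha\,\E\,w(U\cap e_j).
\]
Let $M\subseteq U$ be the missed test nodes. The set $Q$ arises from $P$ by adding $a$ nodes and removing $d$ nodes, where $a+d\le2$ and all weights are at most $1$. So each $v\in M\cap e_j$ satisfies
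\[
w\{u\in Q:S(u)\le S(v)\}\le\alpha\,w(P)-2+a\le\alpha\,\big(w(P)-d\big)\le\alpha\,w(Q),
\]
and lies in $L$. Hence $\E\,w(M\cap e_j)\le\alpha\,\E\,w(U\cap e_j)$. Now sum over $j=n+1,\dots,t$. Each $v\in U$ is counted $\deg(v)$ times with weight $1/\deg(v)$, so $\E|M|\le\alpha\,\E|U|$.
\end{proof}

\section{Related Works}

\parbold{The law of the coverage}
Validity through a uniform rank is the standard argument of CP \citep{vovk05}. For a single exchangeable vector of scores, \citet{huang23} obtain the coverage law from the empirical c.d.f.\ of a simple random sample. \citet{marques23} obtains it by an urn induction, and \citet{gazin24} by reduction to i.i.d.\ scores. Counting places in the pooled sample belongs to the much older study of exceedances \citep{gumbel50}, and a recent use in conformal inference is Lemma~11 of \citet{crbh}. We claim no novelty for this count. Our point is that it is all that parts (i) and (ii) need, and that it also drives the comparison across times in (iii).

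\parbold{Convex order}
The last step in the proof of (iii) is a two-term case of the fact that comonotone sums are largest in convex order \citep{meilijson79,dhaene02}. The closest conformal result we know is due to \citet{cheng26}. They compare one test point with each past point under a different score, and bound the resulting $p$-value in decreasing convex order. Here the score changes from one test point to the next, and the quantity bounded is the total coverage.

\parbold{CP for graphs}
That equivariance carries exchangeability from a graph to its scores was observed by \citet{llz23}, \citet{zab23} and \citet{huang23}. \citet{clarkson23} treats inductive prediction by neighborhood weights, and \citet{davis25} treat graphs whose edges appear and disappear. NodeEx CP, evaluation masks and the inverse-degree weights for edge-exchangeable graphs are due to \citet{zb24}. Proposition~\ref{prop:edge} combines those weights with the weighted rank argument of \citet{harrison12} and \citet{tibshirani19}, and with the idea of \citet{good53} that items seen once represent the unseen ones.

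\end{document}
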